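# Orders of stationarity and growth for group sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider least squares with the MCP or SCAD penalty applied to the ℓ₂ norms of $K$ groups of size $d$. When $d=1$, second-order directional stationary points are local minimizers, and strict local minimizers have quadratic growth. We determine what replaces the order two for larger groups. For a single group, order three suffices whatever its size. For each fixed $K\ge2$, three worst-case quantities have exact order $d^K$: the order of stationarity that guarantees local optimality, the order of growth at a strict local minimizer, and the number of isolated global minimizers. The lower bounds are attained by Gram matrices arbitrarily close to a multiple of the identity.

**Keywords** Group sparse optimization; folded concave penalty; directional stationary point; growth condition; Kurdyka–Łojasiewicz exponent

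**MSC(2020)** 90C26 · 90C46 · 14P10

## 1 Introduction

Split $x\in\mathbb R^n$ into groups $x_i\in\mathbb R^{d_i}$, $i=1,\dots,K$. This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^\top Qx-c^\top x+\sum_{i=1}^K\varphi(\|x_i\|),\tag{1.1}$$

where $Q$ is symmetric positive definite. Up to a constant, these are the penalized least squares problems whose design has full column rank. The penalty $\varphi$ is MCP [18] or SCAD [7], with fixed parameters $\lambda>0$ and $\alpha$. Thus $\varphi(0)=0$ and

$$\varphi'(t)=\Big(\lambda-\frac t\alpha\Big)_+\ \ (\text{MCP},\ \alpha>1),\qquad \varphi'(t)=\min\Big\{\lambda,\frac{(\alpha\lambda-t)_+}{\alpha-1}\Big\}\ \ (\text{SCAD},\ \alpha>2).$$

Peng and Chen [15] developed a second-order theory for (1.1) with a general smooth loss. They characterized quadratic growth by directional derivatives and gave conditions under which smoothing yields second-order d(irectional)-stationary points. In their Example 4.1, which has scalar groups, these points are exactly the local minimizers. We ask which order plays this role when the groups are vectors, and whether it depends on their sizes.

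**Definition 1.1** A point $\hat x$ is *$p$th-order stationary* if $f(x)\ge f(\hat x)-o(\|x-\hat x\|^p)$ as $x\to\hat x$. It has *$p$th-order growth* if $f(x)\ge f(\hat x)+C\|x-\hat x\|^p$ near $\hat x$ for some $C>0$.

The first notion is used for smooth functions in [1]. For $p\ge2$ it implies second-order d-stationarity.

For scalar groups, $f$ is piecewise linear-quadratic. Cui, Chang, Hong and Pang [5] proved that second-order d-stationary points of such functions are local minimizers, and that strict local minimizers have quadratic growth. Li and Pong [12] showed that the Kurdyka–Łojasiewicz (KL) exponent of scalar MCP and SCAD regression is $1/2$. The convex group Lasso also has exponent $1/2$ for all group sizes, under strict complementarity [17].

Several nonconvex problems with a single norm are understood as well. The trust-region and $p$-regularized subproblems have at most one local nonglobal minimizer [10,13], although the generalized trust-region subproblem can have two [16]. KL exponents on a sphere are computed in [3]. We know of no corresponding results for several group norms under a concave penalty.

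Consider all instances of (1.1) with $K$ groups of size $d$, and define:

- $p_{\rm s}(K,d)$, the least integer $p$ such that every $p$th-order stationary point is a local minimizer;
- $p_{\rm g}(K,d)$, the least integer $p$ such that every strict local minimizer has $p$th-order growth;
- $N(K,d)$, the largest number of strict local minimizers.

**Theorem 1.2** *For every $d$, we have $p_{\rm s}(1,d)\le3$, $p_{\rm g}(1,d)\le3$ and $N(1,d)\le2$. For $K\ge2$ and $d\ge28(K-1)$,*

$$\Big(\frac d{28K}\Big)^K\le\ p_{\rm s}(K,d),\ \ p_{\rm g}(K,d),\ \ N(K,d)\ \le(18Kd)^K .$$

*The lower bound on $N(K,d)$ is attained by global minimizers.*

In Section 2, we reduce (1.1) to a problem in $K$ variables, using the half-quadratic representation of the penalty [8].

In Section 3, we combine this reduction with known algebraic estimates to obtain the upper bounds.

In Section 4, we prove the lower bounds, which are the main contribution. The key step is an interpolation lemma for definite matrix pencils.

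**Notations.** We write $\tau=\alpha$ for MCP and $\tau=\alpha-1$ for SCAD, and set $\nu=\alpha\lambda/\tau$ and $H=Q-I/\tau$. For $s\in\mathbb R^K$, let $S=\operatorname{diag}(s_1I_{d_1},\dots,s_KI_{d_K})$. Norms are Euclidean or spectral, and $C$ denotes a positive constant that may change from line to line.

## 2 A reduced problem

### 2.1 Variational form of the penalty

For MCP let $\psi(s)=\nu^2s$. For SCAD let

$$\psi(s)=\frac{\lambda^2s}{1-s/\tau}\quad(0\le s\le\tau/\alpha),\qquad \psi(s)=\nu^2s-\frac{\lambda^2}\tau\quad(\tau/\alpha\le s\le\tau).$$

In both cases $\psi$ is convex, increasing and $C^1$ on $[0,\tau]$. It is affine with slope $\nu^2$ near $\tau/2$. With the conventions $0/0=0$ and $t^2/0=\infty$ for $t>0$, a computation on each piece gives

$$2\varphi(t)+\frac{t^2}\tau=\min_{0\le s\le\tau}\Big\{\frac{t^2}s+\psi(s)\Big\}.\tag{2.1}$$

The unique minimizer is $t/(\varphi'(t)+t/\tau)$, which is Lipschitz in $t$. Let $\sigma(x)\in[0,\tau]^K$ collect these minimizers for $t=\|x_i\|$. For $s\in[0,\tau]^K$ define

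$$x(s)=(I+SH)^{-1}Sc,\qquad F(s)=\sum_{i=1}^K\psi(s_i)-c^\top x(s).$$

The matrix $I+SH$ is invertible, because $H+S^{-1}\succeq Q\succ0$ on the groups with $s_i>0$. We call $(\hat x,\hat s)$ a *matched pair* if $\hat x=x(\hat s)$ and $\hat s=\sigma(\hat x)$.

**Lemma 2.1** *For all $x\in\mathbb R^n$ and $s\in[0,\tau]^K$,*

$$2f(x(s))\le F(s),\quad\text{with equality if and only if } s=\sigma(x(s)),\tag{2.2}$$

$$2f(x)\ge F(\sigma(x))+\lambda_{\min}(Q)\,\|x-x(\sigma(x))\|^2.\tag{2.3}$$

*Every first-order d-stationary point of $f$ belongs to a matched pair, and so does every interior critical point of $F$.*

*Proof* Put

$$J(x,s)=x^\top Hx-2c^\top x+\sum_i\big(\|x_i\|^2/s_i+\psi(s_i)\big).$$

By (2.1), $2f(x)=\min_sJ(x,s)$, and the minimum is attained only at $\sigma(x)$. Now fix $s$ and restrict to the groups with $s_i>0$, the others being zero. Completing the square gives

$$J(x,s)=F(s)+(x-x(s))^\top(H+S^{-1})(x-x(s)).$$

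These two facts prove (2.2) and (2.3).

If $\hat x$ is d-stationary and $\hat s=\sigma(\hat x)$, then $(H\hat x-c)_i+\hat x_i/\hat s_i=0$ on the nonzero groups. Hence $\hat x=x(\hat s)$. If $\hat s$ is an interior critical point of $F$, then $\nabla_sJ(x(\hat s),\hat s)=\nabla F(\hat s)=0$. Convexity in $s$ gives $\hat s=\sigma(x(\hat s))$. □

### 2.2 Transfer of local properties

Statements about $F$ always refer to the box $[0,\tau]^K$.

**Lemma 2.2** *Let $(\hat x,\hat s)$ be a matched pair and let $p\ge2$.*

*(i) $\hat x$ is a local, strict local or global minimizer of $f$, or is $p$th-order stationary, if and only if $\hat s$ has the same property for $F$.*

*(ii) If $\hat s$ has $p$th-order growth, then so does $\hat x$. The converse holds if $\hat s$ is interior.*

*Proof* We have $2f(\hat x)=F(\hat s)$, and both $\sigma(\cdot)$ and $x(\cdot)$ are Lipschitz. Thus (2.2) and (2.3) give (i). For strict minimizers one also uses the equality case of (2.2) and the last term of (2.3).

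The first claim in (ii) follows from (2.3) and

$$\|x-\hat x\|\le\|x-x(\sigma(x))\|+C\|\sigma(x)-\hat s\|.$$

For the converse, note that all groups of $\hat x$ are nonzero. So $J(x,\cdot)$ is uniformly strongly convex for $x$ near $\hat x$, and for $s$ near $\hat s$,

$$F(s)-F(\hat s)\ge C\|s-\sigma(x(s))\|^2+2\big(f(x(s))-f(\hat x)\big).$$

It remains to use $\|s-\hat s\|\le\|s-\sigma(x(s))\|+C\|x(s)-\hat x\|$. □

## 3 Upper bounds

### 3.1 A single group

The next proof uses the convexity of a secular function, as in [10,13].

**Theorem 3.1** *If $K=1$, then every third-order stationary point is a local minimizer. There are at most two strict local minimizers, and each has third-order growth.*

*Proof* We may assume $Q=\operatorname{diag}(\mu_j)$. Then $F'=\psi'-\Gamma$, where

$$\Gamma(s)=\sum_j\frac{c_j^2}{(1-s/\tau+\mu_js)^2}.$$

Here $\psi'=\nu^2$ for MCP, and $\psi'=\min\{\nu^2,\lambda^2/(1-s/\tau)^2\}$ for SCAD. Either $\Gamma$ is constant or $\Gamma''>0$ everywhere. Also, $(1-s/\tau)^2\Gamma(s)$ has negative derivative on $[0,\tau)$ unless $c=0$.

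It follows that $\{F'>0\}$ is an interval. A strict local minimizer of $F$ is either $\tau$ or the left endpoint of this interval, so there are at most two.

It also follows that, on either side of any $\hat s$, the function $F-F(\hat s)$ is identically zero or vanishes to order at most three. Lemmas 2.1 and 2.2 complete the proof. □

**Example 3.2** Order two is already insufficient for one group of size two. Take MCP with $\alpha=2$ and $\lambda=\sqrt2$, and let $Q=\operatorname{diag}(1,1/4)$ and $c=(3/2,3/4)^\top$. At $\hat x=(1,1)^\top$,

$$\nabla f(\hat x)=0,\qquad\nabla^2f(\hat x)=\begin{pmatrix}1&-1/2\\-1/2&1/4\end{pmatrix}\succeq0 .$$

However, $f(1+t,1+2t)=f(\hat x)-\frac38t^3+O(t^4)$.

### 3.2 Several groups

We use the following theorem of D'Acunto and Kurdyka [6]. Let $g$ be a real polynomial in $K$ variables of degree at most $D$, with $g(0)=0$ and $\nabla g(0)=0$. If $D\ge2$ and $R\ge D(3D-3)^{K-1}$, then

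$$\|\nabla g(y)\|\ge C|g(y)|^{1-1/R}\quad\text{near }0.\tag{3.1}$$

**Theorem 3.3** *Let $R=(6(n+K+1))^K$. Every $R$th-order stationary point of (1.1) is a local minimizer, and every strict local minimizer has $R$th-order growth.*

*Proof* Let $(\hat x,\hat s)$ be a matched pair. Consider the closed orthants with vertex $\hat s$ that lie locally in the box. On each of them, near $\hat s$, the function $F-F(\hat s)$ is a polynomial of degree at most $n+K+1$ divided by a positive polynomial. The denominator is $\det(I+SH)$ times some of the factors $1-s_i/\tau$.

Substitute $s_i=\hat s_i\pm y_i^2$ in the numerator. This gives a polynomial $g(y)$ to which (3.1) applies, and $\|s-\hat s\|\le\|y\|$ for small $y$. By (3.1), along a steepest descent trajectory on which $g\ne0$, the quantity $|g|^{1/R}$ changes at rate at least $C$ per unit length.

Suppose $\hat s$ is a strict local minimizer. The trajectory from a small $y$ has length at most $Cg(y)^{1/R}$ and ends at a zero of $g$, which must be the origin. Hence $g(y)\ge C\|y\|^R$ for every orthant.

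Suppose $\hat s$ is not a local minimizer. Then some $g$ takes negative values arbitrarily near $0$. For small $\rho$, start a trajectory at such a point with $\|y\|\le\rho/2$. It leaves the ball of radius $\rho$, and $g\le-C\rho^R$ at the exit point. So $\hat s$ is not $R$th-order stationary.

Both conclusions pass to $\hat x$ by Lemma 2.2. □

The count below is of the kind used for multivariate eigenvalue problems in [4].

**Theorem 3.4** *Problem (1.1) has at most $\prod_i(2d_i+2)$ strict local minimizers for MCP, and at most $\prod_i(4d_i+2)$ for SCAD.*

*Proof* The penalty has one constant piece. It also has one (MCP) or two (SCAD) pieces of the form $\text{const}+\lambda't-\kappa't^2/2$ with $\lambda'>0$. A *pattern* declares each group to be zero, or assigns a piece to it. Each pattern defines a smooth function on the set of points having the corresponding nonzero groups. Every local minimizer of $f$ is a critical point of one of these functions.

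Take finitely many strict local minimizers and enclose them in small disjoint balls. After a small change of $c$, each ball still contains a local minimizer. By Sard's theorem, we may choose this change so that all critical points of all patterns are nondegenerate.

Fix a pattern, and let $L$ be the set of groups with a nonconstant piece $(\lambda_i,\kappa_i)$. Put $g_i(x)=(Qx-c)_i-\kappa_ix_i$. With $w_i=\lambda_i/\|x_i\|$, a critical point solves

$$g_i(x)+w_ix_i=0,\qquad g_i(x)^\top g_i(x)=\lambda_i^2\qquad(i\in L),$$

together with $(Qx-c)_i=0$ for the other nonzero groups. For a null vector $(\dot x,\dot w)$ of the Jacobian, these equations give $\dot w_i=-w_ix_i^\top\dot x_i/\|x_i\|^2$. They then say that $\dot x$ is a null vector of the Hessian. So the solution is nonsingular.

Apply the multihomogeneous Bézout theorem [14], with $x$ as one block of variables and each $w_i$ as a separate block. Let $n'$ be the number of coordinates in the nonzero groups. The number of nonsingular solutions is at most the coefficient of $X^{n'}\prod_{i\in L}W_i$ in

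$$X^{\,n'-\sum_{i\in L}d_i}\prod_{i\in L}2X(X+W_i)^{d_i}.$$

This coefficient is $\prod_{i\in L}2d_i$. Summing over the patterns gives the result. □

## 4 Lower bounds

**Theorem 4.1** *Let $K\ge2$, let $k\ge2$ be even, and let $d\ge14(K-1)k$ and $0<\varepsilon<1$. For each of the following properties, there is an instance of (1.1) with $K$ groups of size $d$ and $\|\tau Q-I\|\le\varepsilon$ that has it.*

*(i) There are exactly $k^K$ global minimizers, and each has quadratic growth.*

*(ii) The global minimizer is unique. It has growth of order $2k^K$ and of no smaller order.*

*(iii) There is a stationary point of order $2k^K-1$ that is not a local minimizer.*

Theorem 1.2 follows from Theorems 3.1, 3.3, 3.4 and 4.1, with $k=2\lfloor d/(28(K-1))\rfloor$.

### 4.1 Definite pencils give reduced problems

Write $\mathbf v=(v_1,\dots,v_{K-1})$. A *pencil function* is a function

$$\Phi(u,\mathbf v)=a_0+a_1u+\gamma^\top\Big(M_0+uP+\sum_{i<K}v_iV_i\Big)^{-1}\gamma,$$

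where the matrices are symmetric, $M_0$ is invertible, $P\succ0$ and $a_1>0$. Its *size* is the order of the matrices. Representations of rational functions by symmetric pencils are well known (see [9]). What matters here is to keep $P$ definite and the size small.

Choose $\theta>0$ so small that the matrices

$$M_i=P+\theta V_i\quad(i<K),\qquad M_K=P-\theta\sum_{i<K}V_i$$

are positive semidefinite. Define the invertible linear map

$$\Lambda t=\Big(\sum_it_i,\ \theta(t_1-t_K),\dots,\theta(t_{K-1}-t_K)\Big).$$

At $(u,\mathbf v)=\Lambda t$, the pencil equals $M_0+\sum_it_iM_i$.

**Lemma 4.2** *Let $\Phi$ have size at most $d$, and let $0<\varepsilon<1$ and $0<\rho\le\varepsilon/(3K\|P\|\|M_0^{-1}\|)$. There are an instance with $K$ groups of size $d$ and $\|\tau Q-I\|\le\varepsilon$, and constants $b_0$ and $b_1>0$, such that*

$$F(s)\ge b_0+b_1\Phi\big(\rho\Lambda(2s/\tau-\mathbf 1)\big)\quad\text{on }[0,\tau]^K.$$

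*Equality holds on a neighborhood of the center of the box that depends only on $\varphi$.*

*Proof* Write $M_i=Z_i^\top Z_i$, where $Z_i$ has $d$ rows, and stack the $Z_i$ into a matrix $Z$. Put $G=ZM_0^{-1}Z^\top$ and $\beta=ZM_0^{-1}\gamma$. Since $Z^\top Z=KP$, we have $\rho\|G\|\le\varepsilon/3$.

Let $t=\rho(2s/\tau-\mathbf 1)$ and $T=\frac{2\rho}\tau S-\rho I$. The Woodbury formula gives

$$\Phi(\Lambda t)=\text{const}+a_1\sum_it_i-\beta^\top(I+TG)^{-1}T\beta .$$

Define

$$E=I-\rho G,\qquad H=\frac{2\rho}\tau GE^{-1},\qquad c=\nu a_1^{-1/2}E^{-1}\beta .$$

Then $\|\tau H\|\le\varepsilon$, so $Q=H+I/\tau$ is positive definite. Moreover, $I+TG=(I+SH)E$ and $E^{-1}=I+\frac\tau2H$. These identities give

$$(I+TG)^{-1}T=\frac{2\rho}\tau E^{-1}(I+SH)^{-1}SE^{-1}-\rho E^{-1}.$$

Therefore

$$\Phi(\Lambda t)=\text{const}+\frac{2\rho a_1}{\tau\nu^2}\Big[\nu^2\sum_is_i-c^\top x(s)\Big].$$

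Finally, the convex function $\psi$ lies above its affine piece of slope $\nu^2$, and agrees with that piece near $\tau/2$. □

### 4.2 An interpolation lemma

Fix an even $k\ge2$ and put

$$q(v)=(1+v^2)^k,\qquad h(u)=\sum_{j=1}^{2k+1}\frac1{u+j},\qquad W(u)=\sum_{j=1}^{2k+1}\frac1{j^2(u+j)} .$$

Then

$$h(u)=h(0)+h'(0)u+u^2W(u),\qquad h'(0)<0<W(0).\tag{4.1}$$

Below, $e(u,v)$ is a real polynomial of degree at most $2k$ in each variable, and $\omega(u)$ is a real monic polynomial of degree $2k+1$. Both are identified with their coefficient vectors.

The next lemma prescribes about $4k^2$ coefficients with a pencil whose size is only linear in $k$. The prescription is exact in $v$ and holds modulo $\omega$ in $u$.

**Lemma 4.3** *Let $\varsigma=\pm1$ and let $\delta>0$ be sufficiently small. For all $(e,\omega)$ near $(0,u^{2k+1})$, there are a vector $\gamma$ and a symmetric pencil $\mathcal M(u,v)=M_0+uP+vV'$ of size $6k+2$, with $M_0$ invertible and $P\succ0$, such that*

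$$\gamma^\top\mathcal M(u,v)^{-1}\gamma=\frac\varsigma{\delta^2q(v)}+h(u)+W(u)\frac{e(u,v)}{q(v)}+\omega(u)\Theta(u,v).\tag{4.2}$$

*The matrices $P$ and $V'$ do not depend on $(e,\omega)$. The data $M_0$, $\gamma$ and $\Theta$ are jointly analytic in $(u,v,e,\omega)$ near $(0,0,0,u^{2k+1})$.*

*Moreover, for each $j<2k$, some linear combination of the entries of $\mathcal M(0,v)^{-1}\gamma$ equals $v^j+O(v^{j+1})$.*

*Proof* **Step 1: the pencil.** Write $q=\sum_jq_jv^j$, with $q_j=0$ for $j>2k$. Define the symmetric matrices

$$V=(q_{i+j-1})_{i,j=1}^{2k},\qquad B=(q_0)\oplus(-q_{i+j-2})_{i,j=2}^{2k}.$$

Then $\det V=\pm1$ and $-V^{-1}B$ is the companion matrix of $q$. With $z=(1,v,\dots,v^{2k-1})^\top$ and $\mathbf e_1$ the first unit vector,

$$(B+vV)z=q\,\mathbf e_1,\qquad\det(B+vV)=q\det V .$$

Let $D=\operatorname{diag}(1,1,2,2,\dots,2k+1,2k+1)$. For an unknown matrix $X$ and an unknown vector $\beta$, set

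$$\mathcal M=\begin{pmatrix}\varsigma(B+vV)+\delta^3uI&-\delta X\\-\delta X^\top&D+uI\end{pmatrix},\qquad\gamma=\begin{pmatrix}\delta^{-1}\mathbf e_1\\\beta\end{pmatrix}.$$

The coefficient of $u$ is positive definite, and $\mathcal M(0,0)$ is invertible for small $\delta$.

Let $U$ be the inverse of the upper left block, and let $y=\beta+X^\top U\mathbf e_1$. The Schur complement formula gives

$$\gamma^\top\mathcal M^{-1}\gamma=\delta^{-2}\mathbf e_1^\top U\mathbf e_1+y^\top(D+uI-\delta^2X^\top UX)^{-1}y .$$

Since $U\mathbf e_1=\varsigma z/q+O(\delta^3)$, the function $\gamma^\top\mathcal M^{-1}\gamma-\varsigma/(\delta^2q)$ extends analytically to $\delta=0$. Its value there is

$$\frac1{q^2}\sum_{j=1}^{2k+1}\frac{\xi_j(v)^2+\tilde\xi_j(v)^2}{u+j},$$

where $\xi_1,\tilde\xi_1,\xi_2,\tilde\xi_2,\dots$ are the entries of $q\beta+\varsigma X^\top z$. As $(X,\beta)$ varies, these entries range independently over all polynomials of degree at most $2k$. We use them as the unknowns.

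**Step 2: reduction to finitely many equations.** Define

$$Y=\frac{q\,\det\mathcal M}{\det V\,\det(D+uI)}\Big[\gamma^\top\mathcal M^{-1}\gamma-\frac\varsigma{\delta^2q}-h-W\frac eq\Big].$$

The variable $v$ occurs in only $2k$ rows of $\mathcal M$. Hence $\det\mathcal M$ and the entries of the adjugate have degree at most $2k$ in $v$. It follows that $Y$ is a polynomial in $v$ of degree at most $4k$. Its coefficients are analytic in $u$, $\delta$, $e$ and the unknowns, for $(u,\delta)$ near $(0,0)$. At $\delta=0$,

$$Y=\sum_{j=1}^{2k+1}\frac{\xi_j^2+\tilde\xi_j^2-q^2}{u+j}-Wqe.\tag{4.3}$$

Let $\bar Y$ be the remainder of $Y$ on division by $\omega(u)$. By the Weierstrass division theorem, the quotient and the remainder are analytic in all parameters, including $\omega$. The remainder lies in the space $\mathcal Y$ of polynomials of degree at most $2k$ in $u$ and at most $4k$ in $v$. To obtain (4.2), it suffices to solve $\bar Y=0$.

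**Step 3: solving the equations.** Define real polynomials $\xi$ and $\tilde\xi$ by $\xi+\mathrm i\tilde\xi=(1+\mathrm iv)^{2k}$. Then $\xi^2+\tilde\xi^2=q^2$. By (4.3), $\bar Y=0$ at the base point

$$\delta=0,\qquad e=0,\qquad\omega=u^{2k+1},\qquad(\xi_j,\tilde\xi_j)=(\xi,\tilde\xi)\ \text{ for all }j .$$

The polynomials $\xi$ and $\tilde\xi$ are coprime, because $1+\mathrm iv$ and $1-\mathrm iv$ have no common zero. Also $\deg\xi=2k$. Consider the map $(\eta,\tilde\eta)\mapsto\xi\eta+\tilde\xi\tilde\eta$ on pairs of polynomials of degree at most $2k$. Its kernel is spanned by $(\tilde\xi,-\xi)$, so its image has dimension $4k+1$. Thus the image consists of all polynomials of degree at most $4k$.

The functions $1/(u+j)$, $j=1,\dots,2k+1$, form a basis modulo $u^{2k+1}$. Indeed, a combination of them has a numerator of degree at most $2k$, and so cannot vanish to order $2k+1$ unless it is zero.

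Together, these two facts show that the derivative of $\bar Y$ in the unknowns maps onto $\mathcal Y$. The implicit function theorem gives a solution that is analytic in $(\delta,e,\omega)$.

Finally, the upper block of $\delta\,\mathcal M(0,v)^{-1}\gamma$ is $\varsigma z/q+O(\delta^2)$. The Taylor coefficients of $z/q$ of orders $0,\dots,2k-1$ form an invertible matrix. This remains true after a small perturbation, which proves the last assertion. □

### 4.3 Proof of Theorem 4.1

Fix one small $\delta$. For each $i<K$, apply Lemma 4.3 with both signs, using the variable $v_i$, a polynomial $e_i$ and a common $\omega$. Take the direct sum of these $2(K-1)$ pencils and divide $\gamma$ by $\sqrt2$. The terms $\varsigma/(\delta^2q)$ cancel.

Now subtract $(K-1)(h(0)+h'(0)u)$. By (4.1), we obtain a pencil function

$$\Phi=W(u)\sum_{i<K}\Big[u^2+\frac{e_i(u,v_i)}{q(v_i)}\Big]+\omega(u)\Theta(u,\mathbf v)\tag{4.4}$$

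of size $2(K-1)(6k+2)\le d$.

Let $r(v)=(1+v^2)^{k/2}$, so that $q=r^2$. For $a>0$ and polynomials $\pi(v)$ and $\omega_0(u)$ of degrees $k$ and $2k$, put

$$e^{\pi,\omega_0}=-2au\,\pi r+a^2\pi^2+a\,\omega_0q .$$

Then

$$u^2+\frac{e^{\pi,\omega_0}}q=\Big(u-\frac{a\pi}r\Big)^2+a\,\omega_0 .\tag{4.5}$$

Fix $a$ so small that Lemma 4.3 applies to $e^{\pi,\omega_0}$ and to $(K-1)e^{\pi,\omega_0}$ for all $(\pi,\omega_0)$ near $(v^k,\pm u^{2k})$.

*Proof of (i).* Take $\pi$ and $\omega_0$ monic and near $v^k$ and $u^{2k}$. Set $e_i=e^{\pi,\omega_0}$ for all $i$, and $\omega=u\,\omega_0$. By (4.4) and (4.5),

$$\Phi=W(u)\sum_{i<K}\Big(u-\frac{a\pi(v_i)}{r(v_i)}\Big)^2+\omega_0(u)\big[(K-1)aW(u)+u\Theta\big].$$

By the joint analyticity in Lemma 4.3, one value of $\rho$ has the following properties for all such $\pi$ and $\omega_0$. Lemma 4.2 applies, and both $W$ and the square bracket are positive on $\Lambda([-\rho,\rho]^K)$.

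Next choose $\pi$ with $k$ distinct real zeros very close to $0$. Then choose $\omega_0=\prod_{l=1}^k(u-u_l)^2$ with distinct real $u_l$. We take the $u_l$ so small that each equation $a\pi(v)=u_lr(v)$ has $k$ simple solutions near the zeros of $\pi$. It has no others, since its degree is at most $k$.

Now $\Phi\ge0$ on $\Lambda([-\rho,\rho]^K)$. It has exactly $k\cdot k^{K-1}$ zeros there, and they are as close to the origin as we wish. At each zero, the Hessian is a positive combination of the squares of the independent forms $du$ and $du-a(\pi/r)'(v_i)\,dv_i$. So it is positive definite.

By Lemma 4.2, $F$ has exactly $k^K$ global minimizers, all interior and with quadratic growth. Lemmas 2.1 and 2.2 give (i). □

*Proof of (ii) and (iii).* We build a chain of equations $v_{i+1}\approx v_i^k$, as in the standard examples of large Łojasiewicz exponents [11]. Take

$$\omega=u^{2k+1},\qquad e_i=0\ \ (i<K-1),\qquad e_{K-1}=(K-1)\,e^{v^k,\pm u^{2k}}.$$

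With $\ell_{K-1}=u-av_{K-1}^k/r(v_{K-1})$, formula (4.4) becomes

$$\Phi=(K-1)W(u)\,\ell_{K-1}^2\pm w\,u^{2k},$$

where $w$ is analytic and $w(0)>0$.

Let $\mathcal M$ and $\gamma$ now denote the whole pencil and its vector. By the last assertion of Lemma 4.3, there are vectors $L_1,\dots,L_{K-2}$ such that

$$\ell_i:=L_i^\top\mathcal M^{-1}\gamma=v_i^k\big(1+O(v_i)\big)-v_{i+1}\big(1+O(v_{i+1})\big)+O(u).$$

Let $L$ have these columns, and replace $M_0$ by $M_0-\zeta LL^\top$ with $\zeta>0$ small. (For $K=2$ this step is empty.) By the Woodbury formula, this adds to $\Phi$ the quadratic form in $(\ell_1,\dots,\ell_{K-2})$ with matrix $\zeta(I-\zeta L^\top\mathcal M^{-1}L)^{-1}$. We obtain a pencil function of the same size,

$$\Phi_\pm=\ell^\top\mathcal W\ell\pm w\,u^{2k},\qquad\ell=(\ell_1,\dots,\ell_{K-1})^\top,\tag{4.6}$$

where $\mathcal W$ is analytic and $\mathcal W(0)\succ0$.

At the origin, $d\ell_{K-1}=du$, and $d\ell_i=-dv_{i+1}$ modulo $du$ for $i<K-1$. So $(v_1,\ell)$ are analytic local coordinates.

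On the curve $\ell=0$ we have $u=av_{K-1}^k(1+o(1))$. By downward induction on $i$, we get $u=o(v_{i+1})$ and then $v_{i+1}=v_i^k(1+o(1))$. Hence, on a full neighborhood of the origin,

$$u=a\,v_1^{k^{K-1}}(1+o(1))+O(\|\ell\|).$$

Put $p=2k^K$. Since $\|\ell\|^{2k}=o(\|\ell\|^2)$, formula (4.6) gives

$$\Phi_+\ge C\big(\|\ell\|^2+v_1^{\,p}\big),\qquad\Phi_-\ge-Cv_1^{\,p}.$$

On the curve $\ell=0$, the function $\Phi_\pm$ is asymptotic to a positive multiple of $\pm v_1^{\,p}$.

Thus the origin is a critical point of both functions. For $\Phi_+$ it has growth of order exactly $p$. For $\Phi_-$ it is stationary of order $p-1$ but is not a local minimizer.

Apply Lemma 4.2 with $\rho$ small enough that $\Phi_+>0$ on $\Lambda([-\rho,\rho]^K)\setminus\{0\}$. Lemmas 2.1 and 2.2 then give (ii) and (iii). □

### 4.4 Consequences

**Remark 4.4** In Theorem 4.1(ii), $f$ is analytic near the minimizer. The trajectory argument of Theorem 3.3 shows that a KL exponent $\vartheta$ implies growth of order $1/(1-\vartheta)$. Hence $\vartheta\ge1-1/(2k^K)$. In particular, the exponent $1/2$ of [12] has no extension to two groups that is uniform in their size.

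**Remark 4.5** If $Q\succ I/\tau$, then $f$ is strongly convex. If $Q\prec I/\tau$, then [15, Theorem 3.9] keeps the nonzero groups of a second-order d-stationary point out of the strictly concave part of $\varphi$. Our instances satisfy $(1-\varepsilon)I\preceq\tau Q\preceq(1+\varepsilon)I$, and their minimizers in (i) and (ii) have every group in that part. So neither condition can be relaxed by any fixed factor.

For the number of minimizers, the constants can be made independent of $K$.

**Corollary 4.6** *For $K\ge2$ and $d\ge56$, we have $(d/56)^K\le N(K,d)\le(4d+2)^K$. The lower bound is attained by global minimizers.*

*Proof* Partition the groups into pairs and at most one triple. Apply Theorem 4.1(i) to each part with $k=2\lfloor d/56\rfloor$, and add the objectives. The upper bound is Theorem 3.4. □

In practice the groups are often orthonormalized [2], so that the diagonal blocks $Q_{ii}$ are identity matrices. This costs at most one power of $d$ in the lower bounds.

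**Corollary 4.7** *Fix $K\ge3$. If $Q_{ii}=I$ is required for all $i$, then $p_{\rm s}$, $p_{\rm g}$ and $N$ are still at least a positive multiple of $d^{K-1}$ for large $d$.*

*Proof* Take an instance from Theorem 4.1 with $K-1$ groups of size $\lfloor d/(K-1)\rfloor$. Since $\tau>1$, we can arrange that $Q\prec I$. Choose a matrix $A$ with $d$ rows such that $A^\top A=\operatorname{diag}(I-Q_{ii})$.

Pad the groups to size $d$ with new variables $x'$, add a group $y\in\mathbb R^d$, and add

$$\tfrac12\|x'\|^2+\tfrac12\|y+Ax-y_0\|^2$$

to the loss. The new Gram matrix is positive definite and has identity diagonal blocks.

Let $\hat x$ be one of the points in Theorem 4.1. For large $\|y_0\|$, the penalty on $y$ is constant near $(\hat x,0,y_0-A\hat x)$. Near that point, the new objective is at least $f(x)$ plus the added terms and a constant, with equality when $x'=0$. So strict local minimality, the order of growth and the order of stationarity are all preserved, as is failure of local minimality. □

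## 5 Concluding remarks

For MCP and SCAD least squares, order two decides local optimality when the groups are scalars, and order three does so for a single group. With $K\ge2$ groups of size $d$, the order required is $\Theta(d^K)$ for fixed $K$. The worst growth order and the largest number of isolated global minimizers obey the same law.

These are worst-case results. The minimizers in Theorem 4.1(i) are nondegenerate and persist as local minimizers under small changes of the data, whereas the points in (ii) and (iii) require exact tuning. We have not determined the best dependence of $p_{\rm s}$ and $p_{\rm g}$ on $K$, the exact exponent for orthonormalized groups, or the behavior for groups of very different sizes.
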